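\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Maximal Error of Local Optima\\ of Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine to leading order the largest Kullback-Leibler divergence that a Restricted Boltzmann Machine (RBM) with $n$ visible and $m$ hidden units can have at a local optimum of the likelihood. At a global optimum the divergence is known to be at most about $(n-1)-\log(m+1)$. For local optima and $n\ge6$ we show that the worst case lies between $n+m-O(\sqrt m+m/n)$ and $n+m-1$. Asymptotically, each hidden unit thus makes the worst local optimum one bit worse, even when the model is already a universal approximator. A single data set of about $2n$ vectors traps descent at an error of $(1-o(1))(n+m)$, for all $m$ at once. For suitable $n$ we also find an open set of targets which, for all large $m$, have local optima with error of order $m$, bounded interaction weights, and a surrounding barrier of constant height.
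\end{abstract}

\section{Introduction}
\label{sec:intro}

A Restricted Boltzmann Machine (RBM)~\cite{Smolensky} models binary data by coupling $n$ visible units to $m$ hidden units, with no couplings inside either layer. Write $\tx=(1,x)$ for $x\in\{0,1\}^n$, and collect the bias and the weights of the $j$th hidden unit in a vector $\omega_j\in\R^{n+1}$. With visible biases $b\in\R^n$, the parameter $\theta=(b,\omega_1,\dots,\omega_m)$ defines the joint and visible distributions
\[
q_\theta(x,h)=\frac1{Z_\theta}\exp\Big(b\cdot x+\sum_{j=1}^m h_j\,\omega_j\cdot\tx\Big),
\qquad
q_\theta(x)=\frac{e^{b\cdot x}}{Z_\theta}\prod_{j=1}^m\big(1+e^{\omega_j\cdot\tx}\big),
\]
where $h\in\{0,1\}^m$ and $Z_\theta$ normalizes.

Much is known about the best choice of $\theta$. Every distribution supported on at most $m+1$ points is a limit of distributions $q_\theta$, and so is every distribution if $m\ge2^{n-1}-1$; see~\cite{MA}, which refines~\cite{LB}, and the later improvement~\cite{MR}. For smaller $m$, Mont\'ufar, Rauh and Ay~\cite{MRA} proved that every target $p$ satisfies
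\begin{equation}
\label{eq:global}
\inf_\theta D(p\|q_\theta)\le(n-1)-\log(m+1)+0.1,
\end{equation}
where $D$ is the Kullback-Leibler divergence in bits. They name local optima as a separate source of error, and warn that the outcome of training can violate~\eqref{eq:global}. This suggests the question studied here: \emph{what becomes of the bound~\eqref{eq:global} when the best parameter is replaced by a locally best one?}

Likelihoods with hidden variables can have very poor local maxima, as Jin et al.~\cite{Jin} showed for Gaussian mixtures. Still, one might expect surplus hidden units to be harmless or helpful:
\begin{itemize}
\item In experiments, overparameterization makes several latent variable models easier to learn~\cite{Buhai}.
\item The function $\log q_\theta$ is computed by a network with one layer of soft-plus units~\cite{Review}. Networks of this shape with trainable output weights have no suboptimal basins or valleys once they are wide enough~\cite{LDS,VBB}. They do have suboptimal local minima at every width~\cite{DLS,PS}, but at large width these cannot be strict.
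\end{itemize}

We show that for RBMs the worst case moves in the opposite direction. The counterpart of~\eqref{eq:global} for local optima is $(1-o(1))(n+m)$ as $n\to\infty$, uniformly in $m$. The lower bound is given by optima with a definite Hessian. For comparison, the uniform distribution never has an error above $n$. We know of no earlier lower bound for local optima of RBMs that grows with $m$.

Section~\ref{sec:error} defines the error measure, and Section~\ref{sec:loss} gives two descriptions of the loss function. Section~\ref{sec:targets} constructs targets on which learning can be trapped. The bounds on the maximal error follow in Section~\ref{sec:max}. Section~\ref{sec:robust} treats local optima whose stability does not deteriorate with $m$.

\section{Optimization Error}
\label{sec:error}

Let $\Pcal$ be the simplex of probability distributions on $\{0,1\}^n$. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $H$ for the entropy in bits. Maximum likelihood learning of a target $p\in\Pcal$ minimizes the smooth \emph{loss}
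\[
\ell_p(\theta):=D(p\|q_\theta)=\sum_xp(x)\log\frac{p(x)}{q_\theta(x)} .
\]
We consider two ways in which this minimization can get stuck:
\begin{enumerate}
\item It can reach a local minimum of $\ell_p$. A local minimum is \emph{nondegenerate} if its Hessian is positive definite. It is then strict, and it attracts gradient descent with small steps from a whole neighborhood.
\item It can enter a \emph{valley}, that is, a connected component of a set $\{\ell_p<\tau\}$. The \emph{floor} of the valley is the infimum of $\ell_p$ on it, and its \emph{depth} is $\tau$ minus the floor. No continuous path with non-increasing loss leaves a valley. This notion also covers optima at infinite weights.
\end{enumerate}
The \emph{maximal error of local optima} is
\[
L_{n,m}:=\sup\{\ell_p(\theta):p\in\Pcal,\ \theta\text{ is a local minimum of }\ell_p\}.
\]

For a distribution $p$, let $\bar p$ be the product of its marginals and let $I(p)=D(p\|\bar p)$. On $n$ bits one has $I(p)\le n-1$, with equality for the uniform distribution on two complementary vectors~\cite{AK}. If $m=0$, the loss is convex with infimum $I(p)$, and so $L_{n,0}=n-1$.

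Throughout, $s(u)=\ln(1+e^u)$ is the soft-plus function and $\sigma=s'$ is the logistic function. For a binary vector $x$, the number of ones is $|x|$.

\section{Two Descriptions of the Loss}
\label{sec:loss}

\subsection{A convex majorant}

The upper bound comes from the majorant behind the EM algorithm~\cite{DLR}; see~\cite{AKN,Byrne} for its use with Boltzmann machines.

\begin{lemma}
\label{lem:upper}
Let $p\in\Pcal$. At every critical point of $\ell_p$ the loss is at most $n+m-1$. For $\tau>n+m-1$ the set $\{\ell_p<\tau\}$ is star-shaped. Every valley has floor at most $n+m-1$.
\end{lemma}

\begin{proof}
Fix $\theta$, and let $G(\theta')$ be the divergence from $p(x)q_\theta(h|x)$ to $q_{\theta'}(x,h)$. The joint distributions form an exponential family, so $G$ is convex. By the chain rule,
\[
G(\theta')=\ell_p(\theta')+\sum_xp(x)\,D\big(q_\theta(\cdot|x)\,\|\,q_{\theta'}(\cdot|x)\big).
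\]
Hence $G\ge\ell_p$, with equality at $\theta$. At $\theta^b=(b,0,\dots,0)$ the hidden state is uniform given $x$, so $G(\theta^b)\le\ell_p(\theta^b)+m$. Moreover, $\inf_b\ell_p(\theta^b)=I(p)\le n-1$.

If $\theta$ is critical for $\ell_p$, then it is critical for $G$ and therefore minimizes $G$. This gives $\ell_p(\theta)\le n+m-1$. If $\tau>n+m-1$, choose $b$ with $\ell_p(\theta^b)+m<\tau$. For any $\theta$ with $\ell_p(\theta)<\tau$, convexity gives $\ell_p\le G<\tau$ on the segment from $\theta$ to $\theta^b$. At such a level there is only one valley, and its floor is at most $n-1$. At lower levels the floor is below $\tau\le n+m-1$.
\end{proof}

For a mixture of $k$ product distributions, the same argument bounds all critical values by $n-1$, whatever $k$ is, because each component can be fitted separately. The term $m$ might therefore look like an artifact of the proof. We will see that it is not.

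\subsection{The potential of a hidden unit}

Let $p,q\in\Pcal$ have the same means, so that $\nu=q-p$ is orthogonal to all affine functions of $x$. We define the \emph{potential} of $\nu$ by
\[
V_\nu(\omega)=\sum_x\nu(x)\log\big(1+e^{\omega\cdot\tx}\big),\qquad\omega\in\R^{n+1}.
\]
Up to the factor $\log e$, its gradient and Hessian are
\begin{equation}
\label{eq:derivatives}
\sum_x\nu(x)\,\sigma(\omega\cdot\tx)\,\tx
\qquad\text{and}\qquad
\sum_x\nu(x)\,\sigma'(\omega\cdot\tx)\,\tx\tx^\top .
\end{equation}
The potential is an analogue of Lindsay's gradient function for mixtures~\cite{Lindsay}. Its Hessian corresponds to the matrix with which Fukumizu and Amari~\cite{FA} analyzed duplicated hidden units.

\begin{lemma}
\label{lem:potential}
Let $p,q\in\Pcal$ have the same means, and let $\nu=q-p$. Then for all $\theta$,
\begin{equation}
\label{eq:identity}
\ell_p(\theta)=H(q)-H(p)+D(q\|q_\theta)+\sum_{j=1}^mV_\nu(\omega_j).
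\end{equation}
If $q_\theta=q$ and every $\omega_j$ is a nondegenerate local minimum of $V_\nu$, then $\theta$ is a nondegenerate local minimum of $\ell_p$.
\end{lemma}

\begin{proof}
We have $\ell_p(\theta)-D(q\|q_\theta)=H(q)-H(p)+\sum_x\nu(x)\log q_\theta(x)$. The affine part of $\log q_\theta$ drops out of the last sum, which gives~\eqref{eq:identity}.

If $q_\theta=q$, then $\theta$ minimizes $\theta'\mapsto D(q\|q_{\theta'})$. Hence all terms of~\eqref{eq:identity} have zero gradient and a positive semidefinite Hessian at $\theta$. A null vector of the total Hessian has no components along the $\omega_j$. Along $b$ the Hessian is a positive multiple of the covariance matrix of $q_\theta$, which is definite.
\end{proof}

The $\omega_j$ in this lemma may all be equal. With trainable output weights, two equal units would create a flat direction. In an RBM the output weights are fixed to one, and this direction does not exist.

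\section{Classes of Targets That Trap RBMs}
\label{sec:targets}

Let $3\le N\le n/2$, and split the visible state as $x=(v,y)$ with $v=(v^+,v^-)\in\{0,1\}^N\times\{0,1\}^N$ and $y\in\{0,1\}^{n-2N}$. Denote by $U_{k,l}$ the uniform distribution on those $v$ for which $(|v^+|,|v^-|)$ equals $(k,l)$ or $(l,k)$. Let $\pi$ be any distribution of $y$ under which no coordinate is constant. If $n=2N$, then $y$ is absent and $I(\pi)=0$. Our target, which does not depend on $m$, is
\[
p^*=U_{2,0}\otimes\pi .
\]

\begin{theorem}
\label{thm:trap}
For every $m\ge1$ there is a number
\[
\Lambda\ge I(\pi)+\Big(1-\frac2N\Big)m-\log\big(N(N-1)\big)
\]
with the following properties:
\begin{itemize}
\item[(a)] The loss $\ell_{p^*}$ has a valley with floor $\Lambda$.
\item[(b)] For every $\epsilon>0$ there is a strictly positive $p$ within distance $\epsilon$ of $p^*$ such that $\ell_p$ has a nondegenerate local minimum of value at least $\Lambda-\epsilon$.
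\end{itemize}
\end{theorem}

The case $N=3$ says that six bits, appended independently to any such $\pi$, can occupy any number of hidden units. Taking $n=6$, or taking $N=\lceil\sqrt n\rceil$ and $\pi$ uniform on two complementary vectors, gives the following:

\begin{corollary}
\label{cor:data}
\leavevmode
\begin{itemize}
\item For the data set $\{110000,\,101000,\,011000,\,000110,\,000101,\,000011\}$ and every $m\ge1$, the loss has a valley with floor at least $m/3-\log6$.
\item For every $n\ge6$ there is a data set of $2n+O(\sqrt n)$ vectors whose loss has, for every $m\ge1$, a valley with floor $(1-O(n^{-1/2}))(n+m)$.
\end{itemize}
\end{corollary}

In both cases the infimum of the loss is zero as soon as $m+1$ reaches the number of data vectors~\cite{MA}.

The idea is to let every hidden unit test which half of $v$ is active. On the data this test has a clear answer. At $v=0$, which is not a data point, all units are undecided, and so this state collects the weight of all $2^m$ hidden configurations. The visible biases restore the correct means by favoring states in which one half is completely active. The data lie between these two extremes and receive exponentially little mass. For part (b) we fix the parameters first and then solve for the target, as Ding, Li and Sun~\cite{DLS} do for feedforward networks.

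\begin{proof}[Proof of Theorem~\ref{thm:trap}]
\emph{The limit distribution.}
For $z>0$ define a distribution $g$ of $v$ by
\[
g(v)=\frac1Z\begin{cases}
2^m,&v=0,\\
z^{|v|},&\text{exactly one of $v^+,v^-$ is nonzero},\\
0,&\text{otherwise},
\end{cases}
\qquad Z=2^m-2+2(1+z)^N .
\]
The mean of $|v|$ is $2Nz(1+z)^{N-1}/Z$. It tends to $0$ as $z\to0$ and to $N>2$ as $z\to\infty$. Fix $z$ so that it equals $2$. By symmetry, $q^*:=g\otimes\bar\pi$ then has the same means as $p^*$. Furthermore, $Z=Nz(1+z)^{N-1}\ge z^N$, and hence $Z/z^2\ge Z^{1-2/N}\ge2^{(1-2/N)m}$. Since $U_{2,0}$ is uniform on $N(N-1)$ points, the number
\[
\Lambda:=D(p^*\|q^*)=I(\pi)+\log(Z/z^2)-\log\big(N(N-1)\big)
\]
satisfies the stated bound. Put $\nu^*=q^*-p^*$.

For $0<t<1$ define $\omega(t)$ by $\omega(t)\cdot\tx=\ln(1/t)\,\Delta$, where $\Delta=|v^+|-|v^-|$. Let $\theta(t)$ have $m$ hidden units equal to $\omega(t)$. Let its visible biases be $\ln(zt^m)$ on $v^+$, $\ln z$ on $v^-$, and the natural parameters of $\bar\pi$ on $y$. Then
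\[
q_{\theta(t)}(v,y)\ \propto\ \big(t^{|v^+|}+t^{|v^-|}\big)^mz^{|v|}\,\bar\pi(y),
\]
so $q_{\theta(t)}\to q^*$ as $t\to0$. In the rest of this proof, constants may depend on $n$, $m$, $N$ and $\pi$.

\medskip
\emph{Part (a).}
Write a general unit as $u=\omega\cdot\tx=w\cdot v+\xi\cdot\ty$, where $\ty=(1,y)$. Put $t_a=e^{-w_a}$ for the coordinates $a$ of $v^+$ and $t_a=e^{w_a}$ for those of $v^-$. Let $t^v=\prod_at_a^{v_a}$ and $T=\sum_at_a$.

Since $\nu^*$ is orthogonal to affine functions, we may replace $s(u)$ by $s(u)-u/2=\ln(2\cosh(u/2))$ in the potential. The support of $\nu^*$ lies in the union of $\{v=0\}$ and the two sets $A_\pm=\{v^\pm\neq0,\ v^\mp=0\}$. On $A_\pm$ we have
\[
\ln(2\cosh(u/2))=\pm u/2+\ln\big(1+t^ve^{\mp\xi\cdot\ty}\big).
\]
The terms $\pm u/2$ contribute nothing in total. Indeed, the coefficient of $w_a$ is $\pm\frac12\sum_x\nu^*(x)v_a=0$, and the terms in $\xi$ cancel because $\nu^*$ is invariant under exchanging $v^+$ and $v^-$.

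The target vanishes on the states with $|v|\le1$, and the states with $|v|\ge2$ contribute $O(T^2)$. Therefore, for small $T$ and $\xi$,
\[
\ln2\cdot V_{\nu^*}(\omega)=g(0)\Big(\ln2+\frac18\sum_y\bar\pi(y)(\xi\cdot\ty)^2\Big)+\frac zZ\,T
+O\big(T^2+T\|\xi\|+\|\xi\|^4\big).
\]
The quadratic form in $\xi$ is definite, because $\bar\pi$ has full support. So there are $\eta,\kappa>0$ such that
\[
V_{\nu^*}(\omega)\ge g(0)+\kappa\,(T+\|\xi\|^2)
\]
on the closure of the open set $\Omega=\{\omega:T<\eta,\ \|\xi\|<\eta\}$. In particular, $V_{\nu^*}\ge g(0)+\gamma$ on the boundary of $\Omega$ in $\R^{n+1}$, for some $\gamma>0$.

Let $\Lambda'=H(q^*)-H(p^*)+mg(0)$. By~\eqref{eq:identity}, the loss $\ell_{p^*}$ is at least $\Lambda'$ on $\R^n\times\Omega^m$, and at least $\Lambda'+\gamma$ on the boundary of this set. The curve $\theta(t)$ lies in this set for small $t$, and~\eqref{eq:identity} shows that $\ell_{p^*}(\theta(t))\to\Lambda'$. Since $q_{\theta(t)}\to q^*$, it follows that $\Lambda'=\Lambda$. The component of $\{\ell_{p^*}<\Lambda+\gamma\}$ that contains the end of the curve is thus a valley with floor $\Lambda$.

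\medskip
\emph{Part (b).}
We correct $\nu^*$ so that $\omega(t)$ becomes a minimum of the potential. The signed measure
\[
\rho=(2U_{2,0}-U_{0,0}-U_{3,1})\otimes\bar\pi
\]
is orthogonal to affine functions. Let $\nu$ be any linear combination of $\nu^*$ and $\rho$, and let $u=\omega(t)\cdot\tx$. By~\eqref{eq:derivatives}, the gradient of $V_\nu$ at $\omega(t)$ is proportional to $\sum_x\nu(x)\tanh(u/2)\tx$.

The measure $\nu$ is invariant under permutations within each half of $v$ and under exchanging the halves, and the exchange reverses the sign of $u$. Hence the components of the gradient along $\ty$ vanish. Those along $v^+$ have a common value, and those along $v^-$ have the opposite value. So the gradient vanishes if and only if
\[
\phi_t(\nu):=\sum_x\nu(x)\,\Delta\tanh(u/2)=\sum_x\nu(x)\,|\Delta|\,\frac{1-t^{|\Delta|}}{1+t^{|\Delta|}}=0 .
\]
On the support of $\nu^*$, the function $|\Delta|$ agrees with the affine function $|v|$. The states with $|v|=1$ have total $\nu^*$-mass $2Nz/Z$. Consequently,
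\[
\phi_t(\nu^*)=-\frac{4Nz}{Z}\,t+O(t^2),\qquad\phi_t(\rho)=2+O(t^2).
\]
For small $t$ there is thus a positive $\lambda_t=O(t)$ such that $\nu_t=\nu^*+\lambda_t\rho$ satisfies $\phi_t(\nu_t)=0$.

Now consider the Hessian~\eqref{eq:derivatives} for $\nu_t$. On the states with $|v|\le1$, the measure $\nu_t$ is bounded below by a positive constant, and $\sigma'(u)\ge t/4$. These states affinely span $\R^n$. All other states in the support of $\nu_t$ have $|\Delta|\ge2$, and so $\sigma'(u)\le t^2$. The Hessian is therefore positive definite for small $t$.

For $0<\delta<1$ put $p=q_{\theta(t)}-(1-\delta)\nu_t$. This vector has the same total mass and the same means as $q_{\theta(t)}$. As $t\to0$ it converges to $\delta q^*+(1-\delta)p^*$, which is positive on $\supp q^*$. Outside $\supp q^*$ we have $\nu_t\le0$, and so $p\ge q_{\theta(t)}>0$. For small $t$, then, $p$ is a strictly positive distribution, and by Lemma~\ref{lem:potential} the point $\theta(t)$ is a nondegenerate local minimum of $\ell_p$.

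Letting first $t$ and then $\delta$ tend to zero, we get $(p,q_{\theta(t)})\to(p^*,q^*)$. The claim follows from the joint lower semicontinuity of the divergence.
\end{proof}

\section{Maximal Errors of Local Optima}
\label{sec:max}

We can now answer the question from the introduction.

\begin{theorem}
\label{thm:main}
Let $n\ge6$ and $m\ge1$. For every integer $3\le N\le n/2$,
\[
n+m-1-\Big(2N+\frac{2m}N+\log\big(N(N-1)\big)\Big)\ \le\ L_{n,m}\ \le\ n+m-1 .
\]
In particular, with absolute implied constants,
\[
L_{n,m}=n+m-O\big(\sqrt m+m/n\big)=\big(1-O(n^{-1/2})\big)(n+m).
\]
The same bounds hold if the supremum defining $L_{n,m}$ is restricted to nondegenerate minima and strictly positive targets, if it is extended to all critical points, or if it is taken over the floors of all valleys.

Moreover, for every $n$ there is an $\epsilon_n>0$ such that $L_{n,m}\le n+(1-\epsilon_n)m$ for all $m$.
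\end{theorem}

The effect appears already in small machines. Taking $N=3$ shows, for every $n\ge6$, that local optima can exceed the right hand side of~\eqref{eq:global} when $m\ge15$, and that their error can exceed $n$ when $m\ge29$. The last statement of the theorem says that the rate of one bit per hidden unit is reached only in the limit $n\to\infty$. For that statement we need one more fact about the potential.

\begin{lemma}
\label{lem:slope}
For every $n$ there is an $\epsilon_n>0$ such that $V_{q-p}(\omega)\le1-\epsilon_n$ whenever $p,q\in\Pcal$ have the same means and $\omega$ is a critical point of $V_{q-p}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Let $u=\omega\cdot\tx$, and let $H_2$ be the binary entropy function. We have $s(u)-u\sigma(u)=\ln2\cdot H_2(\sigma(u))$. At a critical point, \eqref{eq:derivatives} therefore gives
\[
V_{q-p}(\omega)=\sum_x(q-p)(x)\,H_2\big(\sigma(u(x))\big)\le1 .
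\]
Suppose that this value tends to $1$ along a sequence of triples $(p,q,\omega)$. Pass to a subsequence along which $p$, $q$ and $\psi=2\sigma(u)-1$ converge, and along which the sign of each $u(x)$ is constant. The limits satisfy $\psi=0$ on $\supp q$, $|\psi|=1$ on $\supp p$, and $\sum_x(q-p)(x)\psi(x)\tx=0$.

Let $u_0$ be any affine function from the subsequence. On $\supp p$ it has the sign of $\psi$. Hence $\sum_x(q-p)(x)\psi(x)u_0(x)<0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound $n+m-1$, in all its versions, is Lemma~\ref{lem:upper}. The lower bounds follow from Theorem~\ref{thm:trap} with $\pi$ uniform on two complementary vectors, for which $I(\pi)\ge n-2N-1$. The choice $N=\min\{\lfloor n/2\rfloor,\lceil\sqrt m\rceil+2\}$ gives the first asymptotic formula, and $2\sqrt{nm}\le n+m$ gives the second.

Finally, let $\theta$ be a critical point of $\ell_p$ and put $q=q_\theta$. The derivative in $b$ vanishes, so $p$ and $q$ have the same means. By~\eqref{eq:identity}, each $\omega_j$ is critical for $V_{q-p}$. The same identity and Lemma~\ref{lem:slope} yield $\ell_p(\theta)\le n+(1-\epsilon_n)m$.
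\end{proof}

\section{Robust Local Optima}
\label{sec:robust}

The optima of Theorem~\ref{thm:trap} are delicate. The proof of part (a) gives no depth that is uniform in $m$. In part (b) the target depends on $m$ and the weights are large. None of these features is needed for an error that grows linearly in $m$.

\begin{theorem}
\label{thm:robust}
Let $n$ be a sufficiently large multiple of $63$. There are a nonempty open set $\mathcal U\subseteq\Pcal$ and positive constants $m_0,\kappa,\gamma,B$ with the following property. For every $p\in\mathcal U$ and every $m\ge m_0$, the loss $\ell_p$ has a nondegenerate local minimum $\theta$ such that
\begin{itemize}
\item $\ell_p(\theta)\ge\kappa m$,
\item $\|\omega_j\|\le B$ for all $j$, and
\item $\theta$ is the lowest point of a valley of depth $\gamma$.
\end{itemize}
\end{theorem}

Here the hidden units are spread evenly over finitely many local minima of one potential. The next lemma describes this configuration at $m=\infty$. It is proved in the Appendix, with the model sitting on the words of a code and the data lying between them.

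\begin{lemma}
\label{lem:code}
For every sufficiently large multiple $n$ of $63$, there are $p^\circ,q^\circ\in\Pcal$ with the same means and vectors $\omega_1^\circ,\dots,\omega_K^\circ\in\R^{n+1}$ such that the following hold, with $Q=\supp q^\circ$:
\begin{itemize}
\item[(i)] Each $\omega_k^\circ$ is a nondegenerate local minimum of $V_{q^\circ-p^\circ}$.
\item[(ii)] The set $Q$ affinely spans $\R^n$, and $p^\circ(Q)=0$. The functions $x\mapsto\sigma(\omega_k^\circ\cdot\tx)\,(\delta\cdot\tx)$, with $k\le K$ and $\delta\in\R^{n+1}$, span $\R^Q$.
\item[(iii)] The function $f(x)=\sum_ks(\omega_k^\circ\cdot\tx)$ attains its maximum over $\{0,1\}^n$ exactly on $Q$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
We apply the implicit function theorem at $1/m=0$. The unknowns are $\omega_1,\dots,\omega_K,\beta\in\R^{n+1}$ and $r\in\R^Q$. The parameters are the vector $p$, proportions $\alpha\in\R^K$, and $\epsilon\in\R$. Put
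\[
F(x)=\beta\cdot\tx+\sum_k\alpha_k\,s(\omega_k\cdot\tx),
\qquad
q(x)=\begin{cases}
r(x),&x\in Q,\\
e^{F(x)/\epsilon},&x\notin Q,\ \epsilon>0,\\
0,&x\notin Q,\ \epsilon\le0 .
\end{cases}
\]
The base point is given by $\omega_k=\omega_k^\circ$, $\beta=(-\max f/K,0,\dots,0)$, $r=q^\circ|_Q$, $p=p^\circ$, $\alpha_k=1/K$ and $\epsilon=0$. Near it, (iii) shows that $F<0$ outside $Q$. So $q$ is smooth in all variables, and outside $Q$ all its derivatives vanish at $\epsilon=0$. By (i) and (iii), the base point solves the system
\begin{align}
\alpha_k\sum_x(q-p)(x)\,\sigma(\omega_k\cdot\tx)\,\tx&=0\qquad(k=1,\dots,K),\label{eq:sys1}\\
\sum_x(q-p)(x)\,\tx&=0,\label{eq:sys2}\\
F(x)-\epsilon\ln r(x)&=0\qquad(x\in Q).\label{eq:sys3}
\end{align}

There are as many equations as unknowns. Their linearization in the unknowns reads
\[
S\dot\omega+J^\top\dot r=0,\qquad A^\top\dot r=0,\qquad J\dot\omega+A\dot\beta=0 .
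\]
Here $S$ is block diagonal and positive definite by (i). The matrices $J$ and $A$ are the derivatives of $F|_Q$ in $\omega$ and $\beta$. By (ii), $J$ is surjective and $A$ is injective. The three equations give
\[
\dot\omega^\top S\dot\omega=-\dot r^\top J\dot\omega=\dot r^\top A\dot\beta=0 .
\]
Hence $\dot\omega=0$, and then $\dot\beta=0$ and $\dot r=0$. So the system has a solution depending continuously on $(p,\alpha,\epsilon)$ near the base point.

Let $p\in\Pcal$ be close to $p^\circ$ and let $m$ be large. Choose integers $m_k$ with sum $m$ and $|m_k-m/K|\le1$, and solve the system with $\alpha_k=m_k/m$ and $\epsilon=1/m$. Let $\theta$ have $m_k$ hidden units equal to $\omega_k$, and let its visible biases be $m$ times the last $n$ entries of $\beta$. By~\eqref{eq:sys3}, $q=e^{mF}$ on the whole cube. By~\eqref{eq:sys2}, $q$ has total mass one and the same means as $p$. Thus $q=q_\theta$.

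By~\eqref{eq:sys1}, each $\omega_k$ is critical for $V_{q-p}$. By (i) and continuity, the $\omega_k$ stay bounded, and there are $R,\lambda>0$, independent of $p$ and $m$, such that the Hessian of $V_{q-p}$ has eigenvalues at least $2\lambda$ within distance $R$ of each $\omega_k$. Lemma~\ref{lem:potential} shows that $\theta$ is a nondegenerate local minimum. Indexing the $m$ hidden units by $j$ again, it also gives
\[
\ell_p(\theta')\ge\ell_p(\theta)+D(q\|q_{\theta'})+\lambda\sum_{j=1}^m\|\omega_j'-\omega_j\|^2
\]
whenever $\|\omega'_j-\omega_j\|\le R$ for all $j$, with arbitrary visible biases. So $\theta$ is the lowest point of a valley of depth $\gamma=\lambda R^2$.

Finally,
\[
\ell_p(\theta)\ge-n+m\log e\sum_{x\notin Q}p(x)\,|F(x)| .
\]
Near the base point the last sum is bounded below by a positive constant. This gives $\ell_p(\theta)\ge\kappa m$ for large $m$.
\end{proof}

\section{Conclusion}

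We compared the worst local optimum of an RBM with the known guarantee for its global optimum. Both start from $n-1$ bits when there are no hidden units. The global guarantee then decreases like $(n-1)-\log(m+1)$, while the maximal error of local optima increases like $n+m$. A size chosen to meet an error tolerance therefore carries no guarantee for a parameter that is only locally optimal. This remains so for fixed targets, for open sets of targets, and for optima with a definite Hessian.

These are worst-case statements about the likelihood. They do not say how often a random initialization leads to such an optimum, and they do not concern the fixed points of contrastive divergence. The exact order of $n+m-L_{n,m}$ remains open. The dimension required in Theorem~\ref{thm:robust} is very large, and we have not tried to reduce it. We also do not know whether local optima with error of order $m$ exist for every strictly positive target, or for the parity distribution used in the experiments of~\cite{MRA}.

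\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
\emph{The code.}
Index $63$ coordinates by the nonzero points of $\mathbf F_2^6$. Let $C_0$ consist of the value tables of the $128$ affine functions; this is a punctured Reed-Muller code. Its weight enumerator is
\[
W_0(\zeta)=1+63\zeta^{31}+63\zeta^{32}+\zeta^{63}.
\]
The $63$ words of weight $32$ have pairwise inner products $16$, so they are linearly independent over $\R$. Together with the words of weight $31$, they therefore affinely span $\R^{63}$.

Call the indicator vector of a $4$-dimensional subspace of $\mathbf F_2^6$, with the origin removed, a \emph{defect}. In suitable coordinates a defect is the function $(1+z_1)(1+z_2)$. Adding an affine function of $z_1,z_2$ gives the indicator of one of the four cosets of the subspace, or of its complement. Adding any other affine function gives a balanced function on $\mathbf F_2^6$. So the translate of $C_0$ by any defect has the same weight enumerator
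\[
W_1(\zeta)=\zeta^{15}+3\zeta^{16}+O(\zeta^{31}).
\]

Let $n=63M$ and $C=C_0^M$, and write $\oplus$ for addition modulo $2$. For $j=0,1,2$, let $P_j$ be the distribution of $c\oplus e$. Here $c$ is uniform on $C$, and $e$ carries independent uniform defects in $j$ uniformly chosen distinct blocks and is zero elsewhere. Each $P_j$ is invariant under translation by $C$, so all its means are $1/2$. It is also invariant under permutations of the blocks and under $\mathrm{GL}_6(\mathbf F_2)$ within each block. These permutations act transitively on the $n$ coordinates.

Write $\langle\varphi\rangle_j=|C|\sum_xP_j(x)\varphi(x)$. Then
\begin{equation}
\label{eq:generating}
\big\langle\zeta^{|x|}\big\rangle_j=W_1(\zeta)^j\,W_0(\zeta)^{M-j}.
\end{equation}
For $a\in[\frac12,2]$ define $t>0$ by $63Mt^{13}=a$. We will take
\[
q^\circ=P_0,\qquad p^\circ=\mu P_1+(1-\mu)P_2,\qquad u(x)=(18-|x|)\ln(1/t),
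\]
for suitable $a$ and $\mu$. The $K=|C|$ vectors $\omega_k^\circ$ are the coefficient vectors of the affine functions $u_c(x)=u(x\oplus c)$, $c\in C$. All estimates below are for $M\to\infty$, that is $t\to0$, with absolute constants.

\medskip
\emph{Tail estimates.}
We have $s(u),\sigma(u),\sigma'(u)\le t^{|x|-18}$. Since $Mt^{31}=O(t^{18})$, we also have
\[
W_0(2t)^M=1+63M(2t)^{31}+O(t^{19})=1+O(t^{18}).
\]
Evaluate~\eqref{eq:generating} at $\zeta=2t$, subtract the terms of low degree, and use $1+k^2\le2^{k+1}$. This gives
\begin{equation}
\label{eq:tails}
\begin{aligned}
\big\langle(1+|x|^2)\,t^{|x|-18}\,\mathbf 1_{|x|>31}\big\rangle_0&=O(t),\\
\big\langle(1+|x|^2)\,t^{|x|-18}\,\mathbf 1_{|x|>16}\big\rangle_j&=O(t^{12})\qquad(j=1,2).
\end{aligned}
\end{equation}

\medskip
\emph{Property (i).}
Translation by a codeword extends to an affine bijection of $\R^n$ and preserves $\nu=q^\circ-p^\circ$. So it suffices to treat $u$. By transitivity, the gradient~\eqref{eq:derivatives} vanishes if and only if
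\[
\sum_x\nu(x)\sigma(u)=0\qquad\text{and}\qquad\sum_x\nu(x)\sigma(u)|x|=0 .
\]
By~\eqref{eq:tails}, up to errors $O(t)$, the pair $\big(\langle\sigma(u)\rangle_j,\langle\sigma(u)|x|\rangle_j\big)$ equals
\[
(1+a,\,31a),\qquad(4,\,63),\qquad(0,\,0)\qquad\text{for }j=0,1,2 .
\]
The first equation thus determines $\mu=(1+a)/4+O(t)\in(0,1)$ as a continuous function of $a$. The second becomes $(61a-63)/4+O(t)=0$. Its left side is continuous and changes sign on $[\frac12,2]$. We fix a solution $a$.

For the Hessian, split a direction as $\delta=(\delta_0,\delta^1,\dots,\delta^M)$ with $\delta^i\in\R^{63}$, and put
\[
\|\delta\|_*^2=\delta_0^2+\frac1M\sum_i\|\delta^i\|^2 .
\]
The codewords of weight $31$ or $32$ have $\sigma'(u)\ge t^{14}/4$, and in each block they affinely span $\R^{63}$. Hence, for absolute constants $\kappa_1,\kappa_2>0$,
\[
\big\langle\sigma'(u)(\delta\cdot\tx)^2\big\rangle_0
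\ge\kappa_1t^{14}\sum_{i=1}^M\big(\delta_0^2+\|\delta^i\|^2\big)\ge\kappa_2\,t\,\|\delta\|_*^2 .
\]
On the other hand, Cauchy-Schwarz gives $(\delta\cdot\tx)^2\le2\delta_0^2+2|x|\sum_{l=1}^n\delta_l^2x_l$. Averaging over the coordinate symmetries replaces $x_l$ by $|x|/n$. For $|x|\le16$ we have $\sigma'(u)\le t^2$. Together with~\eqref{eq:tails}, this gives for $j=1,2$
\[
\big\langle\sigma'(u)(\delta\cdot\tx)^2\big\rangle_j
\le2\|\delta\|_*^2\,\big\langle(1+|x|^2)\sigma'(u)\big\rangle_j=O(t^2)\,\|\delta\|_*^2 .
\]
So the Hessian is positive definite for large $M$.

\medskip
\emph{Property (ii).}
Here $Q=C$, which affinely spans $\R^n$. Defects are not codewords, so $p^\circ(C)=0$. The functions
\[
\varphi_c(x)=\sigma(u_c(x))\,\big(31-|x\oplus c|\big),\qquad c\in C,
\]
are of the required form. The matrix $(\varphi_c(x))_{c,x\in C}$ has diagonal entries $31+O(t)$, and its entries with $|x\oplus c|=31$ vanish. By~\eqref{eq:tails}, the remaining entries of each row have absolute sum $O(t)$. The matrix is diagonally dominant and hence invertible.

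\medskip
\emph{Property (iii).}
The function $f=\sum_cs(u_c)$ is constant on $C$, where it is at least $18\ln(1/t)$. Let $x\notin C$ and put $d_c=|x\oplus c|\ge1$. It suffices to show that $f(x)\le17\ln(1/t)+O(1)$.

First consider the $k$ codewords with $d_c\le17$. Each contributes at most $(18-d_c)\ln(1/t)+\ln2$. We claim that $k\le5$ and $\sum(18-d_c)\le17$, which is clear if $k\le1$. Otherwise, any two of these codewords have distance between $31$ and $34$, so they differ in exactly one block. This block is the same for all pairs, since otherwise two of them would differ in two blocks.

Within this block, consider the sets of positions where the $k$ codewords differ from $x$. They have size at most $17$, and their pairwise symmetric differences have size at least $31$. So each set has at least $14$ elements, and any two share at most one. Six such sets would cover at least $84-15>63$ positions. Hence $k\le5$. As $(18-d_c)+(18-d_{c'})\le5$ for every pair, we get $\sum(18-d_c)\le5k/2<17$. This proves the claim.

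Each remaining codeword has $d_c\ge18$ and contributes at most $t^{d_c-18}$. Suppose that $x$ lies outside $C_0$ in exactly $j$ blocks. There are $128^j$ choices for $c$ on these blocks, and each adds at least $j$ to $d_c$. Fix one choice. The codeword that agrees with $x$ on all other blocks contributes at most $t^{\max\{j-18,0\}}$, if it is among the remaining ones. All other completions together contribute at most $t^{j-18}(W_0(t)^M-1)=O(t^j)$. For $t<1/128$ the total is therefore at most
\[
128^j\big(t^{\max\{j-18,0\}}+O(t^j)\big)=O(1),
\]
uniformly in $j$. This proves (iii).
\end{proof}

\end{document}
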